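\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,dsfont}

\newcommand{\1}{\mathds{1}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Pow}{\operatorname{Pow}}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[thm]{Definition}

\title{Optimal monotone two-stage designs\\ for selecting a clearly best treatment}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper derives exactly optimal two-stage designs in which one of $K$ treatments is selected and tested against a common control. The statistics are normal with known variance and common correlation $\rho$, which is $1/2$ for equal group sizes. Power is the probability of selecting and confirming the best treatment, averaged over the labellings of the treatments. We optimize over all monotone designs, i.e.\ those whose conditional error function lies below a level $\alpha$ function that is non-decreasing in the first stage statistics. This class contains the usual closed combination tests and every design that controls the familywise error rate for all conservative statistics. We show that picking the winner and applying Dunnett's test is the most powerful monotone first stage procedure at every level if and only if the second largest effect is at most $\rho$ times the largest and the average effect is non-negative. In this region we obtain the most powerful monotone two-stage test for fixed sample sizes in closed form. When the least favourable configuration has non-negative effects and lies in this region, we also solve the complete design problem, optimizing selection, stopping and testing jointly for a given power. With sample size reassessment we minimize the expected sample size under the global null hypothesis. With a fixed second stage size and futility stopping we minimize any weighted average of the expected sample sizes under the null and the least favourable configuration. For every $K$, the optimal design is unique and is determined by two constants.
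\end{abstract}

\section{Introduction}

When a confirmatory trial is planned, there are often several candidate treatments or doses. A seamless design compares all of them to a control in a first stage and continues with only one. Thall, Simon and Ellenberg \cite{TSE} posed the corresponding design problem: minimize the expected sample size subject to the type I error rate and to the probability of selecting and confirming a treatment that is clearly the best. They fixed the form of the design and optimized its constants. Many other tests have since been proposed, among them closed combination tests \cite{BK}, group sequential tests for the winner \cite{ST} and adaptive Dunnett tests \cite{Koenig}.

For a single hypothesis, Brannath and Bauer \cite{BB} found the conditional error function (CEF) that minimizes the expected sample size for a given conditional power. Brannath, zur Verth, Dreher and Scharpenberg \cite{BVDS} showed that a non-monotone CEF can inflate the type I error rate with conservative p-values, and obtained the optimal monotone CEF by monotonising a weighted likelihood ratio. They single out optimal designs with treatment, subgroup or endpoint selection as the main open question.

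The closest work on treatment selection is by Hampson and Jennison \cite{HJ}. For fixed sample sizes and selection of the winner, they derive most powerful final tests for particular effect configurations from Bayes decision problems. Their comparisons single out two rules with robust efficiency, the pooled $Z$-test of \cite{TSE} and the inverse normal test with the p-value of Dunnett \cite{Dunnett}. Both ignore how the dropped treatments performed. Two-stage enrichment designs have been optimized numerically in \cite{RFL}. For a single stage, the maximum test is maximin under a stronger monotonicity requirement than ours \cite{LRS}, the worst case being that all effects but one tend to $-\infty$. Most powerful monotone multiple tests are studied in \cite{HKR} for two hypotheses and in \cite{KHR} for independent p-values, in both cases assuming a likelihood ratio that is itself monotone. Minimax regret among monotone procedures is studied in \cite{LD}.

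With a common control the likelihood ratio is typically not monotone. Poor results of the dropped treatments suggest that the control group did well by chance, which speaks in favour of the winner. The difficulty treated in \cite{BVDS} therefore returns in $K$ dimensions. We show that, for a clearly best treatment, monotonising removes $K-1$ of these dimensions and leaves a function of Dunnett's p-value. This gives an exact description of the alternatives against which Dunnett's test is most powerful among monotone procedures at all levels. It also solves the normal version of the problem of \cite{TSE} over all monotone designs, provided that the marginal effect in the power requirement is at most $\rho$ times the relevant one.

Section~\ref{sec:setting} introduces the designs, and Section~\ref{sec:req} explains why they should be monotone. Section~\ref{sec:mono} contains the monotonisation and the optimality of Dunnett's p-value. In Section~\ref{sec:design} we optimize the complete design. Examples follow in Section~\ref{sec:ex}, and the final section discusses the scope of the results. All proofs are collected in the appendix.

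\section{Two-stage designs with treatment selection}\label{sec:setting}

We compare $K\ge2$ treatments to a control. With known variance and equally sized treatment groups, the first stage $Z$-scores satisfy
\[
Z\sim N(\theta,\Sigma),\qquad \Sigma=(1-\rho)\,\mathrm{Id}+\rho\,\one\one^\top,\qquad 0\le\rho<1,
\]
where $\one=(1,\dots,1)^\top$ and $\theta_i$ is the $i$th effect multiplied by the square root of the first stage information $I_1$. With $n_1$ subjects per treatment and $n_0$ controls, $\rho=n_1/(n_0+n_1)$. The hypotheses $H_i:\theta_i\le0$ are tested at the familywise level $\alpha\in\,]0,1[$. We write $\Prob_0$ and $\E_0$ when $\theta=0$. Let $M=\max_iZ_i$, let $W$ be the index of the winner (the smallest one in case of ties), and let $Z_{(2)}$ be the second largest score. Dunnett's p-value $p_D$ is $\Prob_0(M>m)$, evaluated at the observed maximum $m$.

A \emph{design} is a triple $(S,s,A)$ of Borel functions of $Z$. Treatment $S$ is selected and compared to the control in a second stage with information $s^2I_1$, where $s\ge0$. Given $Z$, the second stage score is $Y\sim N(s\theta_S,1)$. We reject $H_S$ if $p_2=1-\Phi(Y)\le A$, where $0\le A\le1$. Early stopping corresponds to $s=0$, with $A=0$ for futility and $A=1$ for efficacy. The second stage sample size is proportional to $s^2$ and is treated as continuous.

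For power calculations we fix a configuration with $\theta_1>\theta_2\ge\dots\ge\theta_K$ and $\theta_1>0$. It is not known which treatment has which effect. We therefore define $\Pow(\theta)$ as the probability of selecting the best treatment and rejecting its hypothesis, averaged over the vectors $\theta_\sigma=(\theta_{\sigma(1)},\dots,\theta_{\sigma(K)})$ for all permutations $\sigma$. For symmetric designs the averaging has no effect. If the best treatment is selected, the conditional power at level $a$ is
\[
cp(a,s)=\Phi\{\Phi^{-1}(a)+\theta_1s\},\qquad cp(0,s)=0,\quad cp(1,s)=1.
\]
Hence $\Pow(\theta)=\E_0[L_S(Z)\,cp(A,s)]$, where
\begin{equation}\label{eq:Li}
L_i(z)=\frac1{K!}\sum_{\sigma:\,\sigma(i)=1}\exp\bigl\{\theta_\sigma^\top\Sigma^{-1}z-\theta^\top\Sigma^{-1}\theta/2\bigr\}.
\end{equation}
The exponent equals $\theta_\sigma^\top z/(1-\rho)$ plus a term that does not depend on $\sigma$. Exchanging $\sigma(i)$ and $\sigma(j)$ thus shows that $L_i(z)>L_j(z)$ whenever $z_i>z_j$. Consequently $L:=\max_iL_i=L_W$. We call this symmetric function the likelihood ratio. For symmetric $f\ge0$ it satisfies
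\begin{equation}\label{eq:Lf}
\E_0[L(Z)f(Z)]=\E_\theta[f(Z)\1\{W=1\}].
\end{equation}

\section{Requirement of monotone conditional error functions}\label{sec:req}

Let $K=2$, $\rho=1/2$ and $\theta_2=0$, and fix $s>0$. The Neyman--Pearson test of $\theta=0$ rejects for large values of $\frac43M-\frac23Z_{(2)}+sY$. It rewards a poor result of the dropped treatment, and its familywise error rate at the effects $(0,-t)$ tends to $1$ as $t\to\infty$. We exclude such behaviour with the following constraint, in which vectors are ordered coordinatewise:
\[
\text{(C1)}\quad A\le B\text{ almost everywhere for a non-decreasing Borel }B:\R^K\to[0,1]\text{ with }\E_0[B(Z)]\le\alpha .
\]
A design that satisfies (C1) is called \emph{monotone}. The constraint places no restriction on the selection rule or the sample size rule, and it allows futility stops anywhere. A closed combination test is monotone whenever its first stage p-value for the global null hypothesis is non-increasing in $Z$, because we can take for $B$ the CEF of the global test. This covers the Bonferroni, Simes, Dunnett and Fisher p-values, weighted versions and hierarchical tests.

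As in the case of one hypothesis \cite{BVDS}, monotonicity is forced by error control with conservative statistics.

\begin{definition}
A distribution of $Z$ is \emph{conservative} for $J\subseteq\{1,\dots,K\}$ if $Z$ can be coupled with $Z^0\sim N(0,\Sigma)$ such that $Z_i\le Z^0_i$ for all $i\in J$. A design is \emph{valid} if $\E[A(Z)\1\{S\in J\}]\le\alpha$ for every $J$ and every distribution that is conservative for $J$.
\end{definition}

The distribution $N(\theta,\Sigma)$ is conservative for the set of true hypotheses. A valid design therefore controls the familywise error rate in the strong sense.

\begin{thm}\label{thm:valid}
(a) Every valid design is monotone.
(b) A design is valid if $S=W$ and $A\le b(M)$ everywhere, for a non-decreasing $b:\R\to[0,1]$ with $\E_0[b(M)]\le\alpha$.
\end{thm}

All optimal designs below are of type (b). They are thus optimal both among monotone designs and among valid designs.

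\section{Optimal monotone tests}\label{sec:mono}

We consider the configurations with
\begin{equation}\label{eq:cone}
\theta_2\le\rho\,\theta_1\qquad\text{and}\qquad\theta_1+\dots+\theta_K\ge0 .
\end{equation}
With equal group sizes and no harmful treatment, this means that no competitor has more than half the effect of the best treatment. The effects of the competitors may differ.

\subsection{Monotonising the likelihood ratio}

Let $\tilde L(m)=\E_0[L(Z)\mid M=m]$, and let $\varphi$ be the standard normal density. By \eqref{eq:Lf},
\begin{equation}\label{eq:Ltilde}
\tilde L(m)=\frac{e^{\theta_1m-\theta_1^2/2}}{K}\,\frac{F_\theta(m)}{F_0(m)},\qquad
F_\theta(m)=\int_\R\prod_{j=2}^K\Phi\Bigl\{\frac{(1-\rho)m+\rho\theta_1-\theta_j}{\sqrt{1-\rho}}-\sqrt\rho\,x\Bigr\}\varphi(x)\,dx ,
\end{equation}
where $F_\theta(m)$ is the probability $\Prob_\theta(W=1\mid Z_1=m)$.

\begin{thm}\label{thm:mono}
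Under \eqref{eq:cone}, the function $\tilde L$ is non-decreasing, and every non-decreasing Borel function $T:\R^K\to[0,1]$ satisfies
\[
\E_0[L(Z)T(Z)]\le\E_0[\tilde L(M)T(Z)] .
\]
\end{thm}

Equality holds when $T$ is a function of $M$. These relations identify $\tilde L(M)$ as the isotonic regression of $L$ on $\R^K$, see \cite{BarlowBrunk}. It is the counterpart of the function $\tilde Q$ in \cite{BVDS}.

The direct route to Theorem~\ref{thm:mono} would be a correlation inequality for the dropped scores. It fails because $L$ need not decrease in each of them. For $\rho=1/2$ and $\theta=(1,\frac12,0)$, say, $L$ increases in the second largest score when the third is far below. We pass instead to the successive regression residuals of the \emph{ordered} scores. In these coordinates the ordering constraint creates positive dependence, monotone functions remain monotone, and $L$ is non-increasing in every coordinate but the first.

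\subsection{Optimality of Dunnett's p-value}

\begin{thm}\label{thm:dunnett}
The following two statements are equivalent.
\begin{itemize}
\item[(i)] The configuration $\theta$ satisfies \eqref{eq:cone}.
\item[(ii)] For every level $a\in\,]0,1[$, every selection rule $S$ and every non-decreasing Borel test $T:\R^K\to[0,1]$ with $\E_0[T]\le a$,
\[
\E_0[L_S\,T]\le\E_0[L_W\1\{p_D\le a\}].
\]
\end{itemize}
\end{thm}

The two sides in (ii) are the powers of single stage procedures, and the procedure on the right does not depend on $\theta$. Picking the winner and applying Dunnett's test is thus uniformly most powerful on the region \eqref{eq:cone} among monotone procedures. No larger region has this property at all levels. Because all levels are covered, the optimality carries over to combination tests.

\begin{cor}\label{cor:comb}
Assume \eqref{eq:cone}. Let $A_0:[0,1]\to[0,1]$ be non-increasing with $\int_0^1A_0(u)\,du\le\alpha$. Let $s_0(u)$ be a sample size rule for which $cp\{A_0(u),s_0(u)\}$ is non-increasing in $u$. Let $p(Z)$ be non-increasing in $Z$, with $\Prob_0(p\le a)\le a$ for all $a$. Then no design with $A\le A_0(p)$ and $s=s_0(p)$, whatever its selection rule, has a larger power than the valid design $(W,s_0(p_D),A_0(p_D))$.
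\end{cor}

The condition on $s_0$ holds for a fixed second stage size, with or without stopping boundaries. It also holds for reassessment to a constant conditional power at $\theta_1$. For fixed sample sizes the best combination rule is explicit as well.

\begin{cor}\label{cor:fixed}
Assume \eqref{eq:cone} and fix $s>0$. Among monotone designs with this constant $s$, the almost everywhere unique most powerful one selects $W$ and rejects $H_W$ if
\begin{equation}\label{eq:rule}
M+\frac1{\theta_1}\log\frac{F_\theta(M)}{F_0(M)}+sY\ge c_\alpha ,
\end{equation}
where $c_\alpha$ gives this event probability $\alpha$ under $\Prob_0$. This design is valid.
\end{cor}

\section{Optimization of the complete design}\label{sec:design}

Following \cite{TSE}, we specify a relevant effect $\delta>0$ and a marginal effect $\delta_0$ on the scale of $\theta$, together with a target power $\pi$. We require for every $i$:
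\[
\text{(C2)}\quad\Prob_\theta(S=i\text{ and }H_i\text{ is rejected})\ge\pi\quad\text{whenever }\theta_i\ge\delta\text{ and }\theta_j\le\delta_0\text{ for all }j\ne i.
\]
We assume $0\le\delta_0\le\rho\delta$. In this section $L_i$, $L$, $cp$ and $\Pow$ refer to the least favourable configuration $\theta^*=(\delta,\delta_0,\dots,\delta_0)$. With $m=\max_jz_j$, formula \eqref{eq:Li} gives
\begin{equation}\label{eq:Lstar}
L(z)=L(0)\exp\Bigl\{c\,m+\gamma\sum_{j}(m-z_j)\Bigr\},\qquad
\frac{L_j(z)}{L(z)}=\exp\Bigl\{-\frac{\delta-\delta_0}{1-\rho}(m-z_j)\Bigr\},
\end{equation}
where
\[
c=\frac{\delta+(K-1)\delta_0}{1+(K-1)\rho}>0,\qquad\gamma=\frac{\rho\delta-\delta_0}{(1-\rho)\{1+(K-1)\rho\}}\ge0 .
\]
We average the sample size with weight $1-\omega$ on $\theta=0$ and weight $\omega$ spread evenly over the labellings of $\theta^*$. The quantity to be minimized is then
\[
N=\E_0[w(Z)s(Z)^2],\qquad w=1-\omega+\omega\sum_jL_j .
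\]
For given bounds $0<s_{min}\le s_{max}<\infty$ we consider two problems.
\begin{itemize}
\item[(P1)] \emph{Sample size reassessment.} The trial stops for futility, stops for efficacy, or continues with any $s\in[s_{min},s_{max}]$. The criterion has $\omega=0$, as in Simon's designs \cite{Simon}.
\item[(P2)] \emph{Fixed second stage size.} The trial stops for futility or continues with $s=s_{min}=s_{max}$. Any $\omega\in[0,1]$ is allowed. This is the normal version of the problem in \cite{TSE}.
\end{itemize}

Suppose that the conditional level $b$ is available at the interim analysis. The possible actions, written as pairs $(\beta,s)$ of conditional power and second stage size, form a set $\mathcal A(b)$. It consists of $(0,0)$ and of $(cp(b,s),s)$ for $s\in[s_{min},s_{max}]$. In (P1), the set $\mathcal A(1)$ also contains $(1,0)$. For constants $\kappa,\lambda>0$ we define
\begin{align}
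V(z,b)&=\max_{(\beta,s)\in\mathcal A(b)}\bigl\{\kappa L(z)\beta-w(z)s^2\bigr\},\label{eq:V}\\
b^*(m)&\in\operatorname*{argmax}_{0\le b\le1}\bigl\{\tilde V(m,b)-\lambda b\bigr\},\qquad\tilde V(m,b)=\E_0[V(Z,b)\mid M=m].\label{eq:b}
\end{align}
The design $d_{\kappa,\lambda}$ selects the winner and takes the action that attains $V\{Z,b^*(M)\}$, with the largest $\beta$ in case of ties. Its CEF is $b^*(M)$ unless it stops for futility.

Let $\pi_D=\E_0[L\1\{p_D\le\alpha\}]$ be the power of Dunnett's test with the first stage data alone. Let $\pi_{max}$ be the supremum of $\Pow$ over the monotone designs of the problem at hand. The condition $\pi_D<\pi<\pi_{max}$ says that a second stage is needed and that the target power can be exceeded.

\begin{thm}\label{thm:design}
Consider (P1) or (P2) with $0\le\delta_0\le\rho\delta$ and $\pi_D<\pi<\pi_{max}$.
\begin{itemize}
\item[(a)] For all $\kappa,\lambda>0$ the maximum in \eqref{eq:b} is attained, and $b^*$ is non-decreasing.
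\item[(b)] There exist $\kappa,\lambda>0$ such that $\E_0[b^*(M)]=\alpha$ and $d_{\kappa,\lambda}$ has power $\pi$ at $\theta^*$.
\item[(c)] With these constants, $d_{\kappa,\lambda}$ is valid, satisfies (C2), and minimizes $N$ among all designs of the problem that satisfy (C1) and (C2). Every minimizer agrees with it almost everywhere, except for the irrelevant choice of $S$ at a futility stop.
\end{itemize}
\end{thm}

The competing designs may use all $K$ scores for the selection, the sample size and the conditional level, and need not be symmetric. Nevertheless, the optimal conditional level is a non-increasing function of Dunnett's p-value. It is found by one-dimensional maximizations and the calibration of two constants. Pointwise Lagrangian optimization is familiar from designs with one hypothesis \cite{BB,Pilz}. Here it would in general violate (C1), and the new step is that conditioning on $M$ in \eqref{eq:b} is the optimal way to enforce this constraint.

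\section{Examples and comparisons}\label{sec:ex}

\subsection{The pooled $Z$-test}

The test of \cite{TSE} rejects for large $M+sY$. If $\theta_2=\dots=\theta_K=\rho\theta_1$, then $F_\theta=F_0$ and \eqref{eq:rule} is this test. In that case $L$ is already a function of $M$ and the Neyman--Pearson lemma suffices; compare \cite{HJ} for $\rho=1/2$. At every other configuration in \eqref{eq:cone}, the ratio $F_\theta(m)/F_0(m)$ exceeds $1$ and tends to $1$ as $m\to\infty$. It is therefore not constant, and by Corollary~\ref{cor:fixed} the pooled test is strictly less powerful than \eqref{eq:rule}.

For $K=2$ and equal group sizes, the optimal statistic is
\[
M+\frac1{\theta_1}\log\frac{\Phi\{(M+\theta_1-2\theta_2)/\sqrt3\}}{\Phi(M/\sqrt3)}+sY .
\]
For $\theta_2<\theta_1/2$ the middle term decreases in $M$, so the first stage receives less weight than in the pooled test. For $\theta_2=0$ this is the optimal monotone replacement for the test at the beginning of Section~\ref{sec:req}.

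\subsection{Use of the dropped treatments}

The design of Theorem~\ref{thm:design} uses the dropped treatments only to decide how much to invest in the second stage. In (P1), formula \eqref{eq:Lstar} shows that they enter only through the total lead $\sum_j(M-Z_j)$ of the winner, and not at all if $\delta_0=\rho\delta$. In (P2) the trial continues if and only if
\[
cp\{b^*(M),s_{max}\}\,\frac{L(Z)}{w(Z)}\ge\frac{s_{max}^2}{\kappa}.
\]
Under the prior that defines $N$, the quantity $\omega L/w$ is the posterior probability that the winner has effect $\delta$. For $\omega>0$ the optimal futility rule is thus a threshold for the predictive probability of a correct and confirmed selection, and it takes the lead of the winner into account. The rule of \cite{TSE} is a threshold for $M$ alone.

\section{Summary and discussion}

We have derived exactly optimal monotone two-stage designs for selecting a clearly best treatment among any number of candidates. Monotonising the $K$-dimensional likelihood ratio leaves a function of the largest score. Dunnett's p-value is therefore the best monotone first stage p-value on the whole region \eqref{eq:cone}, which supports its good performance in \cite{HJ}. The same reduction yields the jointly optimal selection, stopping, sample size and testing rules in problems (P1) and (P2). The condition $\delta_0\le\rho\delta$ does not depend on $I_1$, so that only a search over constants remains if the first stage size and the sample size bounds are to be chosen as well.

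Optimality holds within the monotone designs. We make no claim about non-monotone designs that keep the familywise error rate in the exact normal model but not for all conservative statistics. The boundary of \eqref{eq:cone} is shown to be sharp for Theorem~\ref{thm:dunnett}, whereas the condition in Theorem~\ref{thm:design} is only shown to be sufficient. We have not evaluated the size of the gains numerically.

Several questions remain open. With sample size reassessment, our proof requires that the sample size is averaged under the null hypothesis. It also uses a known variance and the selection of a single treatment. Finally, for $\theta_2>\rho\theta_1$ the proof of Theorem~\ref{thm:dunnett} shows that the runner-up carries evidence which a monotone test can exploit, and it would be useful to know how large this gain can be.

\section*{Appendix}
\renewcommand{\thesection}{\Alph{section}}
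\setcounter{section}{1}
\setcounter{thm}{0}

\begin{proof}[Proof of Theorem~\ref{thm:valid}]
(a) Choose points $x_1,x_2,\ldots\in\R^K$ such that $\sup\{A(x_i):x_i\le q\}=\sup\{A(x):x\le q\}$ for every $q\in\mathbb Q^K$. Put $B_n(z)=\max\{A(x_i):i\le n,\ x_i\le z\}$, with $\max\emptyset=0$. The function $B=\lim_nB_n$ is Borel and non-decreasing.

Let $t_n(z)$ be the first maximizer of $A$ in the list formed by $z$ and the points $x_i\le z$ with $i\le n$. Since $t_n(Z^0)\le Z^0$, the distribution of $t_n(Z^0)$ is conservative for $\{1,\dots,K\}$. Thus $\E_0[B_n]\le\E[A\{t_n(Z^0)\}]\le\alpha$, and monotone convergence gives $\E_0[B]\le\alpha$.

For $t>0$ there is a rational point between $z$ and $z+t\one$, so $B(z+t\one)\ge A(z)$. If $A(z)>B(z)$, the monotone function $t\mapsto B(z+t\one)$ therefore jumps at $0$. Hence $\{A>B\}$ meets each line parallel to $\one$ in a countable set, and it is a null set by Fubini's theorem.

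(b) If $W\in J$, then $M=Z_W\le\max_iZ^0_i$. Hence $A\1\{W\in J\}\le b(\max_iZ_i^0)$, which has expectation at most $\alpha$.
\end{proof}

The remaining proofs use the following coordinates. Let $\tau_k=\rho/\{1+(k-1)\rho\}\in[0,1[$ and
\[
\eta_1(z)=z_1,\qquad\eta_k(z)=z_k-\tau_{k-1}(z_1+\dots+z_{k-1})\quad(k=2,\dots,K).
\]
Under $\Prob_0$, the variable $\eta_k(Z)$ is the residual of the regression of $Z_k$ on $Z_1,\dots,Z_{k-1}$. The residuals are independent and centred normal, with variances $v_k>0$. Consequently
\begin{equation}\label{eq:bilinear}
x^\top\Sigma^{-1}z=\sum_k\eta_k(x)\eta_k(z)/v_k\qquad(x,z\in\R^K).
\end{equation}
From $\tau_k(1+\tau_{k-1})=\tau_{k-1}$ we get $\tau_k\sum_{i\le k}z_i=\sum_{i\le k}\tau_i\eta_i$ by induction. Hence
\begin{equation}\label{eq:inverse}
z_k=\eta_k+\sum_{i<k}\tau_i\eta_i,\qquad z_{k+1}-z_k=\eta_{k+1}-(1-\tau_k)\eta_k .
\end{equation}
Write $z\preceq z'$ if $\eta(z)\le\eta(z')$. By \eqref{eq:inverse}, $z\preceq z'$ implies $z\le z'$. Moreover, the convex set $\mathcal C=\{z_1\ge\dots\ge z_K\}$ is described by the inequalities $\eta_{k+1}\le(1-\tau_k)\eta_k$, and $\eta_k(\one)=\prod_{i<k}(1-\tau_i)$. In particular, $z\preceq z_1\one$ for all $z\in\mathcal C$.

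\begin{lem}\label{lem:coupling}
There is a continuous map $\zeta:\R\times\,]0,1[^{K-1}\to\mathcal C$ with $\zeta_1(m,u)=m$ and the following properties.
\begin{itemize}
\item[(a)] Under $\Prob_0$, the vector $Z$ is distributed as $\Gamma\zeta(M,U)$, where $M$, a uniform vector $U=(U_2,\dots,U_K)$ and a uniformly distributed permutation matrix $\Gamma$ are independent.
\item[(b)] If $u\le u'$, then $\zeta(m,u)\preceq\zeta(m,u')$.
\item[(c)] If $t\ge0$, then $\zeta(m+t,u)\preceq\zeta(m,u)+t\one$.
\end{itemize}
\end{lem}

\begin{proof}
Let $f_k$ be the $N(0,v_k)$ density. By exchangeability, the $\eta$-coordinates of the decreasingly ordered scores have the density
\[
K!\prod_{k=1}^Kf_k(\eta_k)\prod_{k=1}^{K-1}\1\{\eta_{k+1}\le(1-\tau_k)\eta_k\},
\]
and the ordering permutation is uniform and independent of them. Define $G_{K+1}=1$ and
\[
G_k(x)=\int_{-\infty}^xf_k(y)\,G_{k+1}\{(1-\tau_k)y\}\,dy\qquad(k=K,\dots,2).
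\]
Each of these functions is positive and smooth, with a positive derivative. It is log-concave by induction, because products of log-concave functions and their integrals over $]-\infty,x]$ are log-concave \cite{Prekopa}.

Given $\eta_1,\dots,\eta_{k-1}$, the coordinate $\eta_k$ has the distribution function $G_k(\cdot)/G_k(y)$ on $]-\infty,y]$, where $y=(1-\tau_{k-1})\eta_{k-1}$. Its quantile function $q_k(y,u_k)=G_k^{-1}\{u_kG_k(y)\}\le y$ increases in $u_k$. By log-concavity,
\[
0<\frac{\partial q_k}{\partial y}=\frac{(\log G_k)'(y)}{(\log G_k)'(q_k)}\le1 .
\]
Let $\zeta(m,u)$ be the point with the coordinates $\eta_1=m$ and $\eta_k=q_k\{(1-\tau_{k-1})\eta_{k-1},u_k\}$. Then (a) holds by construction, and (b) follows by induction on $k$. Also by induction, increasing $m$ by $t$ increases $\eta_k$ by at most $t\prod_{i<k}(1-\tau_i)=\eta_k(t\one)$. This is (c).
\end{proof}

For symmetric $f$ we always use the version $\E_0[f(Z)\mid M=m]=\E[f\{\zeta(m,U)\}]$.

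\begin{lem}\label{lem:L}
Let $\theta_2\le\rho\theta_1$. If $z,z'\in\mathcal C$ satisfy $z_1=z_1'$ and $z\preceq z'$, then $L(z)\ge L(z')$.
\end{lem}

\begin{proof}
We have $L=L_1$ on the convex set $\mathcal C$, so it suffices to show $\partial\log L_1/\partial\eta_k\le0$ on $\mathcal C$ for $k\ge2$. By \eqref{eq:Li} and \eqref{eq:bilinear}, this derivative at $z$ equals $\eta_k(\mu)/v_k$. Here $\mu=\sum_{\sigma(1)=1}a_\sigma\theta_\sigma$, with probability weights $a_\sigma$ proportional to $\exp\{\theta_\sigma^\top z/(1-\rho)\}$. Clearly $\mu_1=\theta_1$, and $\mu_k\le\theta_2$ for $k\ge2$.

Let $2\le i<k$, and let $\sigma'$ arise from $\sigma$ by exchanging $\sigma(i)$ and $\sigma(k)$. Then
\[
\log(a_\sigma/a_{\sigma'})=(\theta_{\sigma(i)}-\theta_{\sigma(k)})(z_i-z_k)/(1-\rho).
\]
Since $z_i\ge z_k$, the contribution $(a_\sigma-a_{\sigma'})(\theta_{\sigma(i)}-\theta_{\sigma(k)})$ of this pair to $\mu_i-\mu_k$ is non-negative. Hence $\mu_i\ge\mu_k$, and
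\[
\eta_k(\mu)\le\mu_k-\tau_{k-1}\{\theta_1+(k-2)\mu_k\}=\frac{\mu_k-\rho\theta_1}{1+(k-2)\rho}\le0 .\qedhere
\]
\end{proof}

The next lemma follows the usual proof of Harris' inequality \cite{Harris}.

\begin{lem}\label{lem:decouple}
Let $V:\R^K\times[0,1]\to[0,\infty[$ be Borel and symmetric in its first argument. Suppose that for all $m$ and $b<b'$ the difference $V\{\zeta(m,u),b'\}-V\{\zeta(m,u),b\}$ is non-increasing in $u$. Put $\tilde V(m,b)=\E_0[V(Z,b)\mid M=m]$. Then every non-decreasing Borel function $B:\R^K\to[0,1]$ satisfies
\[
\E_0[V\{Z,B(Z)\}]\le\E_0[\tilde V\{M,B(Z)\}].
\]
\end{lem}

\begin{proof}
Use Lemma~\ref{lem:coupling}(a) and condition on $M=m$ and on $\Gamma$. Put
\[
\Psi(u,u')=V\bigl[\zeta(m,u),B\{\Gamma\zeta(m,u')\}\bigr].
\]
By Lemma~\ref{lem:coupling}(b), the second argument of $V$ is non-decreasing in $u'$. Let $U'$ be an independent copy of $U$. Let $U^{(k)}$ arise from $U$ by replacing $U_2,\dots,U_k$ with $U_2',\dots,U_k'$, so that $U^{(1)}=U$ and $U^{(K)}=U'$.

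Fix $k\ge2$ and all variables except $U_k$ and $U_k'$. Then $\Psi(U,U^{(k)})=f(U_k,U_k')$ and $\Psi(U,U^{(k-1)})=f(U_k,U_k)$ for a function $f\ge0$. The assumption on $V$ gives
\[
f(x,x)+f(x',x')\le f(x,x')+f(x',x)\qquad\text{for all }x,x'.
\]
Integration yields $\E[\Psi(U,U^{(k-1)})]\le\E[\Psi(U,U^{(k)})]$. Hence $\E[\Psi(U,U)]\le\E[\Psi(U,U')]$, and averaging over $M$ and $\Gamma$ proves the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:mono}]
By Lemmas~\ref{lem:coupling}(b) and~\ref{lem:L}, $L\{\zeta(m,u)\}$ is non-increasing in $u$. The inequality is therefore Lemma~\ref{lem:decouple} with $V(z,b)=L(z)b$. Next, \eqref{eq:Li} gives
\begin{equation}\label{eq:shift}
L(z+t\one)=e^{ct}L(z),\qquad c=\frac{\theta_1+\dots+\theta_K}{1+(K-1)\rho}.
\end{equation}
Lemmas~\ref{lem:coupling}(c) and~\ref{lem:L} now yield $L\{\zeta(m+t,u)\}\ge e^{ct}L\{\zeta(m,u)\}$ for $t\ge0$. Since $c\ge0$, the function $\tilde L$ is non-decreasing.
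\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:dunnett}]
Assume (i). Let $m_a$ satisfy $\Prob_0(M>m_a)=a$, and put $t=\tilde L(m_a)$. By $L_S\le L$ and Theorem~\ref{thm:mono},
\begin{equation}\label{eq:NP}
\E_0[L_ST]\le\E_0[\tilde L(M)T]\le\E_0[\{\tilde L(M)-t\}^+]+ta=\E_0[L\1\{p_D\le a\}].
\end{equation}
This is (ii).

Conversely, suppose first that $\theta_2>\rho\theta_1$. Given $Z_1=m$, the variables $X_j=Z_j-\rho m$, $j\ge2$, have a joint distribution that does not depend on $m$, with marginals $N(\theta_j-\rho\theta_1,1-\rho^2)$. By the decay of normal tails, there is an $x$ with
\[
\Prob_\theta(\max_jX_j>x)\ge\Prob_\theta(X_2>x)>(K-1)\Prob_0(X_2>x)\ge\Prob_0(\max_jX_j>x)>0 .
\]
Treatment 1 wins if $\max_jX_j\le(1-\rho)m$. Under both distributions, the probability of this event tends to $1$ as $m\to\infty$. For a large $m_0$ and $y=\rho m_0+x$ we therefore have
\[
\Prob_\theta(Z_{(2)}>y\mid Z_1=m_0,W=1)>\Prob_0(Z_{(2)}>y\mid Z_1=m_0,W=1)>0 .
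\]
By \eqref{eq:Lf}, the left side is $\E_0[L\1\{Z_{(2)}>y\}\mid M=m_0]/\tilde L(m_0)$. By symmetry, the middle term is $\Prob_0(Z_{(2)}>y\mid M=m_0)$. Thus
\begin{equation}\label{eq:better}
\E_0[L\mid M=m_0,Z_{(2)}>y]>\tilde L(m_0).
\end{equation}
For fixed $y$, both sides are continuous in $m_0$ near the chosen value.

Consider the non-decreasing test with the rejection region $\{M>m_0+\varepsilon\}\cup\{M>m_0,\ Z_{(2)}>y\}$. Dunnett's region of the same level is $\{M>m_1\}$, with $m_0\le m_1<m_0+\varepsilon$. After the common part $\{M>m_0+\varepsilon\}$ is removed, the two regions have the same positive null probability. As $\varepsilon\downarrow0$, the averages of $L$ over them tend to the two sides of \eqref{eq:better}. Hence (ii) fails for $S=W$ and small $\varepsilon$.

Finally, suppose that $\theta_2\le\rho\theta_1$ but $c<0$ in \eqref{eq:shift}. Since $z\preceq z_1\one$ on $\mathcal C$, Lemma~\ref{lem:L} gives $L(Z)\ge e^{cM}L(0)$. Thus $\E_0[L\mid p_D>a]>\E_0[L]$ for $a$ close to $1$. This is equivalent to $\E_0[L\1\{p_D\le a\}]<a\,\E_0[L]$, so (ii) fails for $S=W$ and the constant test $T=a$.
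\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:comb}]
Let $h(u)=cp\{A_0(u),s_0(u)\}$. The power of the competing design is at most
\[
\E_0[L_Sh(p)]=\int_0^1\E_0[L_S\1\{h(p)>t\}]\,dt .
\]
Let $a_t$ be the length of the interval $\{u:h(u)>t\}$. The test $\1\{h(p)>t\}$ is non-decreasing in $Z$ and has level at most $a_t$, whereas $\1\{h(p_D)>t\}=\1\{p_D\le a_t\}$ almost surely. We apply Theorem~\ref{thm:dunnett} for each $t$, the cases $a_t\in\{0,1\}$ being trivial, and obtain the bound $\E_0[L_Wh(p_D)]$. Validity follows from Theorem~\ref{thm:valid}(b).
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:fixed}]
The null probability of \eqref{eq:rule} decreases continuously from $1$ to $0$ in the threshold, so $c_\alpha$ exists. By \eqref{eq:Ltilde}, the rule rejects if $\tilde L(M)\exp(\theta_1sY-\theta_1^2s^2/2)\ge\lambda$ for some $\lambda>0$. Its CEF $b(M)$ is non-decreasing by Theorem~\ref{thm:mono}, so the design is valid. By the Neyman--Pearson argument, $b(m)$ is the unique maximizer of $\tilde L(m)\,cp(a,s)-\lambda a$ over $a\in[0,1]$. For any monotone design, Theorem~\ref{thm:mono} with $T=cp(B,s)$ gives
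\begin{align*}
\Pow(\theta)\le\E_0[L\,cp(B,s)]&\le\E_0[\tilde L(M)\,cp(B,s)-\lambda B]+\lambda\alpha\\
&\le\E_0[\tilde L(M)\,cp\{b(M),s\}] .
\end{align*}
The last term is the power of \eqref{eq:rule}. Equality forces $B=b(M)$, $A=B$ and $S=W$ almost everywhere.
\end{proof}

For Theorem~\ref{thm:design} we need one more lemma, an exchange argument of the kind used in monotone comparative statics \cite{Topkis}. From now on $V$ is given by \eqref{eq:V}, and we put
\[
r(z)=\frac{w(z)}{L(z)}=\frac{1-\omega}{L(z)}+\omega\sum_j\frac{L_j(z)}{L(z)}>0 .
\]
The optimal actions at $(z,b)$ maximize $(\kappa/r)\beta-s^2$ over $\mathcal A(b)$. They depend on $z$ only through $r$.

\begin{lem}\label{lem:action}
Consider (P1) or (P2), and let $\kappa>0$.
\begin{itemize}
\item[(a)] Let $\beta$ be optimal at $(r,b)$ and $\beta'$ at a different point $(r',b')$, where $r'\le r$ and $b'\ge b$. Then $\beta'\ge\beta$.
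\item[(b)] Let $b<b'$ and $\Delta(z)=V(z,b')-V(z,b)\ge0$. If $L(z')\ge L(z)$ and $r(z')\le r(z)$, then $\Delta(z')\ge\Delta(z)$. The inequality is strict if, in addition, $L(z')>L(z)$ and $\Delta(z)>0$.
\end{itemize}
\end{lem}

\begin{proof}
(a) It suffices to change one argument at a time. If $b=b'$ and $r'<r$, adding the two optimality inequalities gives $(\kappa/r'-\kappa/r)(\beta'-\beta)\ge0$.

Now let $r=r'$ and $b<b'$, and put $\ell=\kappa/r$. We show the stronger statement
\begin{equation}\label{eq:strict}
\beta'>\beta\qquad\text{or}\qquad\beta'=\beta=0 .
\end{equation}
We may assume $\beta>0$. Then $0<b<1$ and $\beta=cp(b,s)<1$ for some $s\in[s_{min},s_{max}]$, and this action has a non-negative value. The same $s$ has a strictly positive value at level $b'$, so $\beta'>0$. If $b'=1$, then $\beta'=1>\beta$.

Otherwise $\beta'=cp(b',s')$ with $s'\in[s_{min},s_{max}]$. Suppose that $\beta'\le\beta$, and put $h=\{\Phi^{-1}(\beta)-\Phi^{-1}(\beta')\}/\delta$. Since $b<b'$, we have $0\le h<s-s'$. If $h>0$, we can use $s-h$ at level $b$ and $s'+h$ at level $b'$. This exchanges the two conditional powers and reduces $s^2+s'^2$ by $2h(s-s'-h)>0$, which contradicts optimality. If $h=0$, we use that $s>s_{min}$ and $s'<s_{max}$. The one-sided first order conditions give
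\[
2s\le\ell\,\delta\,\varphi\{\Phi^{-1}(\beta)\}\le2s',
\]
which contradicts $s>s'$. This proves \eqref{eq:strict}.

(b) In (P1) we have $w=1$, and $V(z,b)$ is a convex Lipschitz function of $\ell=\kappa L(z)$. Its derivative is almost everywhere the optimal $\beta$. By \eqref{eq:strict}, the derivative $\beta'-\beta$ of $\Delta$ is non-negative. It is positive wherever $\Delta>0$, because then $V(z,b')>0$ and hence $\beta'>0$. In (P2), with $s=s_{max}$,
\[
\Delta=L\cdot\bigl[\{\kappa\,cp(b',s)-rs^2\}^+-\{\kappa\,cp(b,s)-rs^2\}^+\bigr].
\]
The second factor is non-negative and non-increasing in $r$. Both assertions follow.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:design}]
\emph{Step 1: monotonicity of $b^*$.} By Lemma~\ref{lem:coupling}, the leads $m-\zeta_j(m,u)$ are non-increasing in $u$ and non-decreasing in $m$. By \eqref{eq:Lstar}, $L\{\zeta(m,u)\}$ is therefore non-increasing in $u$ and strictly increasing in $m$, while $r\{\zeta(m,u)\}$ is non-decreasing in $u$ and non-increasing in $m$. Lemma~\ref{lem:action}(b) now has two consequences. First, $V$ satisfies the assumption of Lemma~\ref{lem:decouple}. Second, for $b<b'$ the difference $\tilde V(m,b')-\tilde V(m,b)$ is non-decreasing in $m$, and strictly increasing once it is positive.

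The function $V(z,\cdot)$ is bounded by $\kappa L(z)$. It is continuous, apart from an upward jump at $b=1$ in (P1). By dominated convergence, $\tilde V(m,\cdot)$ has the same continuity properties, so the maximum in \eqref{eq:b} is attained. Suppose that $m<m'$, that $b'$ is a maximizer at $m$, and that $b<b'$ is a maximizer at $m'$. Then
\[
\tilde V(m',b')-\tilde V(m',b)\le\lambda(b'-b)\le\tilde V(m,b')-\tilde V(m,b).
\]
The middle term is positive, so this contradicts the strict increase. Hence every choice of maximizers is non-decreasing, which proves (a). It also follows that the maximizer is unique for all but countably many $m$.

\emph{Step 2: uniqueness of the action.} Increase the largest coordinate of $z$ and keep the others fixed. Then $r(z)$ strictly decreases by \eqref{eq:Lstar}, and $b^*(m)$ does not decrease. By Lemma~\ref{lem:action}(a), every choice of the optimal $\beta$ is non-decreasing along this half-line. So $\beta$ is unique at all but countably many of its points. By Fubini's theorem it is unique for almost all $z$, and it determines $s$ through \eqref{eq:V}.

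\emph{Step 3: a bound for all monotone designs.} Let a design satisfy (C1) with the function $B$. Since $L_S\le L$ and $A\le B$, we have $\kappa L_S\,cp(A,s)-ws^2\le V(Z,B)$ almost surely. Lemma~\ref{lem:decouple} gives
\begin{equation}\label{eq:bound}
\kappa\Pow-N\le\E_0[V(Z,B)]\le\E_0[\tilde V(M,B)]\le\E_0\bigl[\max_b\{\tilde V(M,b)-\lambda b\}\bigr]+\lambda\alpha .
\end{equation}
Denote the right side by $D(\kappa,\lambda)+\kappa\pi$. This defines a convex Lipschitz function $D$ on $[0,\infty[^2$.

\emph{Step 4: differentiability of $D$.} Let $\kappa,\lambda>0$. The characteristics of the design $d_{\kappa,\lambda}$ satisfy
\[
D(\kappa,\lambda)=\kappa(\Pow-\pi)-N+\lambda\{\alpha-\E_0[b^*(M)]\}.
\]
With this design and $b^*$ held fixed, the right side is a lower bound for $D$ at all other arguments. Hence
\begin{equation}\label{eq:grad}
\bigl(\Pow-\pi,\ \alpha-\E_0[b^*(M)]\bigr)
\end{equation}
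is a subgradient. We show that it is continuous in $(\kappa,\lambda)$.

Let $(\kappa_n,\lambda_n)\to(\kappa,\lambda)$, and fix $z$ such that both $b^*(m)$ and the optimal action are unique at $(\kappa,\lambda)$. The objective functions in \eqref{eq:b} converge uniformly in $b$. Their maximizers $b_n$ thus form a maximizing sequence for the limit, and $b_n\to b^*(m)$ by upper semicontinuity and uniqueness. If $b^*(m)=1$ in (P1), then $b_n=1$ for large $n$, because $V(\cdot,1)-V(\cdot,b)\ge\min(\kappa L,s_{min}^2)>0$ for all $b<1$. In all other cases the compact set $\mathcal A(b)$ varies continuously at $b^*(m)$. So the optimal actions at $z$ converge. By dominated convergence, \eqref{eq:grad} is continuous. It is therefore the gradient of $D$ on $]0,\infty[^2$.

\emph{Step 5: existence of the constants.} Taking $b=0$ shows that $D\ge\lambda\alpha-\kappa\pi$. Applying \eqref{eq:bound} to a monotone design with power $\pi'>\pi$ gives $D\ge\kappa(\pi'-\pi)-s_{max}^2$, and this extends to the boundary by continuity. Thus $D$ has bounded sublevel sets and attains its minimum. We show that a minimizer $(\kappa,\lambda)$ has positive coordinates. Then \eqref{eq:grad} vanishes, which is (b).

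Let $t=\tilde L(m_\alpha)$ as in \eqref{eq:NP}. With $\varepsilon$ in place of $\kappa$ we have $V(z,b)\le\varepsilon L\1\{b=1\}+(\varepsilon L-ws_{min}^2)^+$. Hence
\[
D(\varepsilon,\varepsilon t)/\varepsilon\le\pi_D-\pi+\E_0[(L-ws_{min}^2/\varepsilon)^+],
\]
which is negative for small $\varepsilon$. So the minimum is negative. Since $D(0,\lambda)=\lambda\alpha\ge0$, we get $\kappa>0$. In (P1), $D(\kappa,0)=\kappa(\E_0[L]-\pi)>0$ because $\E_0[L]\ge\pi_{max}$. Hence $\lambda>0$ in this case.

In (P2), suppose that $\lambda=0$, and let $R=\{\kappa L>ws_{max}^2\}$. We have $D(\kappa,0)=\E_0[(\kappa L-ws_{max}^2)^+]-\kappa\pi$. The set $\{\kappa L=ws_{max}^2\}$ is null, because $r$ is strictly monotone on the half-lines of Step 2. Differentiating in $\kappa$ therefore gives $\E_0[L\1_R]=\pi$. Let $\mathcal M=\{m:\Prob_0(R\mid M=m)>0\}$. For $m\notin\mathcal M$ we have $\tilde V(m,\cdot)=0$. For $m\in\mathcal M$ the continuous function $\tilde V(m,\cdot)$ has the unique maximizer $b=1$. The right derivative of $D$ in $\lambda$ at $0$ is thus $\alpha-\Prob_0(M\in\mathcal M)$, and it must be non-negative. As $\tilde L$ is non-decreasing, we obtain the contradiction
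\[
\pi=\E_0[L\1_R]\le\E_0[\tilde L(M)\1\{M\in\mathcal M\}]\le\pi_D .
\]

\emph{Step 6: proof of (c).} With the constants from (b), the design $d_{\kappa,\lambda}$ is valid by Theorem~\ref{thm:valid}(b). Let $\beta^*(z)$ be its conditional power at $\delta$. On $\{W=i\}$, the function $r$ is non-increasing in $z_i$ and non-decreasing in the other coordinates. By Lemma~\ref{lem:action}(a), $\beta^*(z)\1\{W=i\}$ is non-decreasing in $z_i$ and non-increasing in the other coordinates. Its expectation under any $\theta$ as in (C2) is therefore at least its expectation under $\theta_i=\delta$ and $\theta_j=\delta_0$, which is $\pi$ by symmetry. The conditional power at $\theta_i\ge\delta$ is at least $\beta^*$, so (C2) holds.

For $d_{\kappa,\lambda}$ and $B=b^*(M)$, all inequalities in \eqref{eq:bound} are equalities. Thus its value of $N$ is $-D(\kappa,\lambda)$. Any design with (C1) and (C2) has $\Pow\ge\pi$, and \eqref{eq:bound} gives $N\ge-D(\kappa,\lambda)$. This proves optimality.

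If another design attains this bound, then \eqref{eq:bound} holds with equality for it. The last equality and Step 1 give $B=b^*(M)$ almost everywhere. The first equality shows that the design almost everywhere takes an action attaining $V(Z,B)$, with $A=B$ and $L_S=L$ unless it stops for futility. By Step 2 this is the action of $d_{\kappa,\lambda}$, and $L_S=L$ implies $S=W$ outside a null set.
\end{proof}

\end{document}
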